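# Existence of Lévy-driven Bridges Based on a Kolmogorov–Rogozin Inequality under Feedback, and a Self-exciting Extension

Claude

*Autonomous unpublished manuscript*

*Abstract*— We determine when a linear system with additive Brownian and Poisson noise can be brought to a deterministic terminal value by a non-anticipating drift of almost surely finite energy. The system may be time-varying and infinite-dimensional, and no moments are assumed. The answer is an integral test on the deterministic cost of cancelling a single disturbance, and the bridge is explicit whenever it exists. Necessity follows from a Kolmogorov–Rogozin inequality that holds under every nonlinear feedback, with an absolute constant and the sharp exponent 1/2. For controllable Lévy-driven Ornstein–Uhlenbeck processes in $\mathbb R^d$, we obtain exact criteria for bridges with unrestricted, finite-energy, and pathwise bounded controls. The last two persist under self-excitation if the Lévy measure has a first moment and the intensity is bounded, Lipschitz, and positive at the target. The results are applied to a reservoir model, power-law memory kernels, and the heat equation.

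## I. Introduction

### A. Study Background

A stochastic bridge is a process forced to end at a prescribed point. Conditioning produces one only when transition probabilities are available, which is rare for processes with jumps. An alternative is to keep the noise and control the drift. Chen and Georgiou [2] did this by linear-quadratic (LQ) control for linear systems with Brownian noise in the control channel. Yoshioka and Yamazaki [1] carried the method over to the scalar Ornstein–Uhlenbeck (OU) process driven by a subordinator with two moments, and proposed an approximate self-exciting (SE) version. They left open jumps of unbounded variation, several dimensions, long memory, integral constraints, and saturated controls.

All these problems rest on one question: for which systems and noises does *any* non-anticipating control reach the target? LQ theory cannot decide it. Every OU bridge with jumps has infinite expected energy (Remark 2), although its energy can be finite almost surely (a.s.). Moreover, in dimension two the limit of the LQ regulators can miss a target that another control reaches (Section IV-A).

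The closest results concern the scalar equation $\int_0^1u_t\,dt=\xi$ for a random variable $\xi$. Bank, Soner, and Voß [3] treat controls of finite expected energy. Biagini and Žitković [4] also treat a.s. finite energy, which they characterize by the existence of a local martingale closed by $\xi$ whose quadratic variation grows slowly enough. For Lévy-driven evolution equations, deterministic controllability has been used to study qualitative properties of the uncontrolled solution [5].

To exclude all controls, one needs an anti-concentration estimate. Without control, the Kolmogorov–Rogozin inequality [6], its vector versions [7], [8], and its sharp form [9] bound the concentration of an independent sum by the inverse square root of its truncated variance. These estimates ignore the order of time, which is essential here: the anticipating control $u_t=-W_1$ pins a Brownian motion $W$ with finite energy. The square-root rate is also known to fail if an adversary may flip one sign after seeing all of them [10], or may choose the variances adaptively [11].

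### B. Objective and Contribution

Our objective is to answer the question above for linear systems. The contributions are as follows.

1. The Kolmogorov–Rogozin inequality survives arbitrary feedback of bounded energy, provided that each disturbance is measured by the energy needed to cancel it in the remaining time (**Theorem 1**).
2. This yields a necessary and sufficient test for a finite-energy bridge of a linear system in a Hilbert space, driven by Brownian and Poisson noise with deterministic characteristics (**Theorem 2**). If any feedback works, then cancelling each disturbance separately works.
3. For controllable OU processes in $\mathbb R^d$ with any Lévy noise, we also decide the existence of bridges with unrestricted and with pathwise bounded controls (**Theorem 3**).
4. The finite-energy and bounded criteria are unchanged by a bounded Lipschitz state-dependent intensity that is positive at the target, when the Lévy measure has a first moment (**Theorem 4**).

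The proof of Theorem 1 starts from the classical reduction to random signs [6], [8]. Large disturbances are handled by running Kleitman's chain decomposition [7] backward in time. Small ones are handled by a supermartingale suggested by risk-seeking LQ control [12]. Theorem 3 also uses the small-time control costs found by Seidman and Yong [13], which we reprove in the form needed.

## II. Lévy-driven Bridge

### A. Controlled Process

Let $U,H$ be real separable Hilbert spaces, and let $K:L^2(0,1;U)\to H$ be a bounded linear operator. On a filtered probability space satisfying the usual conditions, consider

$$Z_t=z_t+G_t+\int_0^t\!\!\int_{|z|\le1}z\,\tilde N(ds,dz)+\int_0^t\!\!\int_{|z|>1}z\,N(ds,dz),\qquad G_t=\sum_j\int_0^tg_j(s)\,dW^j_s. \tag{1}$$

Here $z_t\in H$ is deterministic and continuous, and the $g_j$ are deterministic with $\sum_j\int_0^1|g_j|^2dt<\infty$. The $W^j$ are Brownian motions. The Poisson random measure $N$ has an intensity $\mu$ with $\int\min\{1,|z|^2\}\,d\mu<\infty$ and $\mu(\{t\}\times H)=0$ for all $t$, and $\tilde N=N-\mu$. These noises are mutually independent, and their increments after time $t$ are jointly independent of $\mathcal F_t$. The filtration may contain further randomness.

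An *admissible control* is a progressively measurable $U$-valued process $u$ with $\|u\|_2<\infty$ a.s., where $\|\cdot\|_p$ is the norm of $L^p(0,1;U)$. Its terminal output is

$$Y^u=Z_1+Ku.$$

It defines a *finite-energy bridge to* $y\in H$ if $Y^u=y$ a.s. For example, the terminal value of

$$dX_t=(AX_t+Bu_t)\,dt+dL_t,\qquad X_0=x_0, \tag{2}$$

has this form, with $Ku=\int_0^1e^{A(1-s)}Bu_s\,ds$ and $Z_t=e^Ax_0+\int_0^te^{A(1-s)}dL_s$.

### B. Cost of Cancelling a Disturbance

For $p\in\{2,\infty\}$, with $\min\emptyset=\infty$, set

$$c_p(t,z)=\min\{\|v\|_p:\ v=0\text{ on }[0,t),\ Kv=z\},\qquad \mathcal E_t(z)=c_2(t,z)^2.$$

By weak compactness in $L^2$, finite minima are attained and $c_p$ is jointly lower semicontinuous. With $K_{[t]}v=K(1_{[t,1]}v)$, we have the standard formulas

$$\mathcal E_t(z)=\sup_{h\in H}\big\{2\langle h,z\rangle-\|K_{[t]}^*h\|_2^2\big\}=\sup_{F>0}\big\langle z,(K_{[t]}K_{[t]}^*+F^{-1})^{-1}z\big\rangle. \tag{3}$$

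When $\mathcal E_t(z)<\infty$, the minimizer is $v_t(z)=\lim_{F\to\infty}K_{[t]}^*(K_{[t]}K_{[t]}^*+F^{-1})^{-1}z$. It is Borel in $(t,z)$. Our results are expressed through the deterministic quantities

$$S(R)=\frac1{R^2}\sum_j\int_0^1\mathcal E_t(g_j(t))\,dt+\int\min\Big\{1,\frac{\mathcal E_t(z)}{R^2}\Big\}\,\mu(dt,dz), \tag{4}$$

$$\Lambda_p(R)=\mu\{(t,z):c_p(t,z)>2R\}.$$

Note that $S(R)$ is finite either for all $R>0$ or for none.

## III. Analysis of the Stochastic Bridge

### A. Anti-concentration in Discrete Time

Fix $0=t_0<\dots<t_n=1$, vectors $a_1,\dots,a_n,y\in H$, and $R>0$. Let $K_i$ be the restriction of $K$ to $L^2(t_{i-1},t_i;U)$. We first study a game with independent uniform signs $\varepsilon_i\in\{\pm1\}$. A *strategy* chooses the piece $u_i\in L^2(t_{i-1},t_i;U)$ of $u$ as a function of $\varepsilon_1,\dots,\varepsilon_i$. It *wins* if

$$\sum_i(\varepsilon_ia_i+K_iu_i)=y\quad\text{and}\quad\|u\|_p\le R.$$

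Put $q_\ell=2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}$ and $q_\infty=0$. This sequence is nonincreasing, $q_1=1/2$, and $q_\ell\le(1+\ell)^{-1/2}$.

**Lemma 1** *If $c_p(t_{i-1},a_i)>R$ for $\ell$ indices $i$, then every strategy wins with probability at most $q_\ell$.*

**Proof**

Condition on the signs at all other indices. The set $D_i=\{z:c_p(t_{i-1},z)\le R\}$ is closed, convex, and symmetric. Hence, for each of the $\ell$ indices, there is a linear functional $f_i$ with $f_i(a_i)>\sup_{D_i}f_i$.

Call two distinct sign sequences $\varepsilon,\varepsilon'$ *incompatible* if $\frac12\sum_j(\varepsilon_j-\varepsilon_j')a_j\notin D_i$, where $i$ is the first index at which they differ. Two winning sequences are never incompatible. Indeed, their controls $u,u'$ agree before $t_{i-1}$, and the vector in question is $K(u'-u)/2$.

We partition the sequences into classes of pairwise incompatible ones, adding the $\ell$ indices from the last to the first. Start with one class containing the empty sequence. Given a class $\mathcal C$ and a new first index $i$, choose $\eta\in\mathcal C$ maximizing $f_i(\sum_j\eta_ja_j)$, and replace $\mathcal C$ by

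$$\{(-1,\varepsilon):\varepsilon\in\mathcal C\}\cup\{(1,\eta)\}\qquad\text{and}\qquad\{(1,\varepsilon):\varepsilon\in\mathcal C\setminus\{\eta\}\}.$$

Empty classes are discarded. Only the pairs $(1,\eta),(-1,\varepsilon)$ need checking. On their half-difference, $f_i$ is at least $f_i(a_i)$, so they are incompatible.

A class of size $s$ produces classes of sizes $s\pm1$. The final number of classes is therefore the number of simple walks of length $\ell$ from 1 that avoid 0, namely $\binom{\ell}{\lfloor\ell/2\rfloor}$. Each class contains at most one winning sequence. □

**Lemma 2** *Let $p=2$, and let $\sigma$ be the sum of those numbers $\mathcal E_{t_{i-1}}(a_i)/R^2$ that are at most 1. Every strategy wins with probability at most $e^{5/4}(1+\sigma/2)^{-1/2}$.*

**Proof**

Condition on the signs at the other indices and absorb their terms into $y$, so that $a_i=0$ there. After rescaling $K$ and $u$, we may assume $R^2=1/2$. Then $s_i:=\mathcal E_{t_{i-1}}(a_i)\le1/2$ and $\sum_is_i=\sigma/2$.

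For a bounded nonnegative quadratic form $P$ on $H$, let $P^\sharp(x)=\sup_h\{2\langle h,x\rangle-P(h)\}$. This is a nonnegative quadratic form on a linear subspace, and is $+\infty$ elsewhere. For any bounded operator $T$ into $H$ and any $v$, the inequality $-2\langle T^*h,v\rangle-|T^*h|^2\le|v|^2$ gives

$$\big(P+|T^*\cdot|^2\big)^\sharp(x)\le P^\sharp(x+Tv)+|v|^2. \tag{5}$$

Let $\Gamma_i(h)=\sum_{j\ge i}\|K_j^*h\|_2^2$, so that $s_i=\Gamma_i^\sharp(a_i)$ by (3). Starting from $P_{n+1}=0$, define backward

$$Q_i=P_{i+1}+\|K_i^*\cdot\|_2^2,\qquad\alpha_i=Q_i^\sharp(a_i),\qquad P_i=Q_i+\frac{\langle a_i,\cdot\rangle^2}{1-\alpha_i}.$$

This is well defined, because $Q_i\ge\Gamma_i$ implies $\alpha_i\le s_i\le1/2$.

*Step 1: a supermartingale.* Let $x_i=-y+\sum_{j\le i}(\varepsilon_ja_j+K_ju_j)$ and

$$\Phi_i=\exp\Big(-\frac12P_{i+1}^\sharp(x_i)-\frac12\sum_{j\le i}\big(\|u_j\|_2^2-\alpha_j\big)\Big).$$

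Write $x=x_{i-1}$. By (5), whatever $u_i$ is,

$$P_{i+1}^\sharp(x_i)+\|u_i\|_2^2\ge Q_i^\sharp(x+\varepsilon_ia_i).$$

If $Q_i^\sharp(x)=\infty$, then $\Phi_i=0$. Otherwise, let $\zeta$ be the inner product of $x$ and $a_i$ for the form $Q_i^\sharp$. A second use of (5) gives

$$P_i^\sharp(x)\le Q_i^\sharp(x-\zeta a_i)+(1-\alpha_i)\zeta^2=Q_i^\sharp(x)-\zeta^2.$$

Since $\cosh\zeta\le e^{\zeta^2/2}$, averaging over $\varepsilon_i$ yields

$$\mathbb E_{\varepsilon_i}\,e^{-Q_i^\sharp(x+\varepsilon_ia_i)/2}=e^{-(Q_i^\sharp(x)+\alpha_i)/2}\cosh\zeta\le e^{-(P_i^\sharp(x)+\alpha_i)/2}.$$

Thus $\Phi$ is a supermartingale with $\Phi_0\le1$. A win implies $x_n=0$ and $\|u\|_2^2\le1/2$. Hence

$$\mathbb P(\text{win})\le\exp\Big(\frac14-\frac12\sum_i\alpha_i\Big). \tag{6}$$

*Step 2: a lower bound on $\sum_i\alpha_i$.* Let $T_i=1+\sum_{j\ge i}s_j/(1-\alpha_j)$. For $j>i$, we have $\langle a_j,h\rangle^2\le s_j\Gamma_j(h)\le s_j\Gamma_i(h)$. Hence $Q_i\le T_{i+1}\Gamma_i$, and so $\alpha_i\ge\beta_i:=s_i/T_{i+1}$. Using $(\alpha_i-\beta_i)(1-2\beta_i)\ge0$, we obtain

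$$\ln\frac{T_i}{T_{i+1}}\le\frac{\beta_i}{1-\alpha_i}\le\beta_i(1+2\alpha_i)\le\alpha_i+2\beta_i^2.$$

Moreover, $s_i\le T_i-T_{i+1}\le1\le T_{i+1}$ gives

$$2\beta_i^2\le\frac{s_i}{T_{i+1}^2}\le2\Big(\frac1{T_{i+1}}-\frac1{T_i}\Big).$$

Summing over $i$, we find $\sum_i\alpha_i\ge\ln T_1-2\ge\ln(1+\sigma/2)-2$. Insert this into (6). □

**Proposition 1** *Let $\xi_i$ be $H$-valued, $\mathcal F_{t_i}$-measurable, and independent of $\mathcal F_{t_{i-1}}$, with arbitrary laws. Put $a_i=(\xi_i^+-\xi_i^-)/2$, where $\xi^\pm$ are independent copies of the sequence $\xi$. For every admissible $u$, every $y\in H$, and every $R>0$,*

$$\mathbb P\Big(\sum_i\xi_i+Ku=y,\ \|u\|_2\le R\Big)\le\sqrt{26}\,\Big(\sum_i\mathbb E\min\Big\{1,\frac{\mathcal E_{t_{i-1}}(a_i)}{R^2}\Big\}\Big)^{-1/2}. \tag{7}$$

*With $\|u\|_p$ in place of $\|u\|_2$, the probability is at most $\mathbb E\,q_\ell$, where $\ell=\#\{i:c_p(t_{i-1},a_i)>R\}$.*

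**Proof**

The variable $\xi_i$ is independent of $(\xi_j,u_j)_{j<i}$. Sample each $u_i$ in turn from its conditional law given $\xi_1,\dots,\xi_i,u_1,\dots,u_{i-1}$. This realizes the joint law of $(\xi,u)$ with $u_i$ a measurable function of $(\xi_1,\dots,\xi_i,\vartheta)$, where $\vartheta$ is independent of $\xi$.

Next realize $\xi_i$ as $(\xi_i^++\xi_i^-)/2+\varepsilon_ia_i$, with independent signs $\varepsilon_i$. Conditionally on $(\vartheta,\xi^+,\xi^-)$, we are in the sign game. Lemma 1 gives the last assertion.

For $p=2$, let $\chi_i=\min\{1,\mathcal E_{t_{i-1}}(a_i)/R^2\}$ and $\Xi=\sum_i\chi_i=\ell+\sigma$. By Lemmas 1 and 2, the conditional winning probability $q$ satisfies

$$q^2(1+\Xi)\le1+2e^{5/2}<26.$$

The $\chi_i$ are independent and lie in $[0,1]$, so

$$\mathbb E[\Xi]\;\mathbb E\Big[\frac1{1+\Xi}\Big]\le\mathbb E\sum_i\frac{\chi_i}{1+\Xi-\chi_i}\le1.$$

Jensen's inequality now gives (7). □

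### B. Existence of a Finite-energy Bridge

**Theorem 1** *In the setting of Section II, every admissible $u$, every $y\in H$, and every $R>0$ satisfy*

$$\mathbb P(Y^u=y,\ \|u\|_2\le R)\le\frac{11}{\sqrt{S(R)}}, \tag{8}$$

$$\mathbb P(Y^u=y,\ \|u\|_p\le R)\le\min\Big\{\frac1{\sqrt{2\Lambda_p(R)}},\ \frac{1+e^{-2\Lambda_p(R)}}2\Big\},\qquad p\in\{2,\infty\}. \tag{9}$$

*Conversely, for each $R$, there are $u$ and $y$ for which the probability in (8) is at least $1-S(R)$.*

**Proof**

Apply Proposition 1 with $t_i=i/n$ and $\xi_i=Z_{t_i}-Z_{t_{i-1}}$. Then $2a_i$ is an increment of $\bar Z=Z^+-Z^-$, where $Z^\pm$ are independent copies of $Z$. Write $\Xi_n,\ell_n$ for $\Xi,\ell$, and write $S_G,S_J$ for the two terms in (4).

*Step 1: jumps.* Suppose that $\bar Z$ jumps by $z$ at time $t$. For the interval $(t_{i-1},t_i]$ containing $t$, we have $(t_{i-1},a_i)\to(t,z/2)$ as $n\to\infty$. Distinct jumps eventually lie in distinct intervals, and $Z^\pm$ have no common jump times. Lower semicontinuity and Fatou's lemma therefore give

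$$\liminf_n\mathbb E\,\Xi_n\ge2\int\min\Big\{1,\frac{\mathcal E_t(z)}{4R^2}\Big\}d\mu\ge\frac{S_J}2.$$

Likewise, $\liminf_n\ell_n\ge\ell_\infty$, the number of jumps of $\bar Z$ with $c_p(t,z)>2R$. This number is Poisson with mean $2\Lambda_p(R)$, and is a.s. infinite if that mean is infinite. The probability in (9) is thus at most $\mathbb E\,q_{\ell_\infty}$. Since $\mathbb E(1+\ell_\infty)^{-1}\le(2\Lambda_p(R))^{-1}$ and $q_\ell\le1/2$ for $\ell\ge1$, we obtain (9).

*Step 2: Gaussian part.* The vector $a_i$ is the sum of a centered Gaussian vector $\gamma_i$ and an independent term. Anderson's inequality [14] states that translation does not increase the centered Gaussian measure of a closed symmetric convex set. Hence

$$\mathbb E\chi_i\ge\mathbb E\min\{1,\mathcal E_{t_{i-1}}(\gamma_i)/R^2\}.$$

A continuous nonnegative quadratic form $\psi$ of a centered Gaussian vector satisfies $\mathbb Ee^{-\psi}\le(1+2\mathbb E\psi)^{-1/2}$, by diagonalization. Therefore $\mathbb E\min\{1,\psi\}\ge f(\mathbb E\psi)$, where $f(x)=1-(1+2x)^{-1/2}$. By (3) and monotone convergence,

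$$\mathbb E\chi_i\ge f\Big(\int_{t_{i-1}}^{t_i}h_n(t)\,dt\Big),\qquad h_n(t):=\frac1{2R^2}\sum_j\mathcal E_{t_{i-1}}(g_j(t))\quad\text{on }(t_{i-1},t_i].$$

The function $f$ is increasing and concave, with $f(0)=0$ and $f'(0)=1$. Jensen's inequality, lower semicontinuity, and Fatou's lemma give

$$\liminf_n\mathbb E\,\Xi_n\ge\liminf_n\int_0^1nf\big(h_n(t)/n\big)\,dt\ge\frac{S_G}2.$$

Together with Step 1, this shows $\liminf_n\mathbb E\,\Xi_n\ge S(R)/4$. Since $2\sqrt{26}<11$, (8) follows.

*Step 3: the converse.* We may assume $S(R)<\infty$. Define the $L^2(0,1;U)$-valued stochastic integral

$$w_R=\sum_j\int_0^1v_t(g_j(t))\,dW_t^j+\int_{\{\mathcal E\le R^2\}}v_t(z)\,\tilde N(dt,dz).$$

Because $v_t(z)$ vanishes before $t$, the variable $1_{[0,t]}w_R$ is $\mathcal F_t$-measurable for each $t$. Thus $w_R$ has a progressively measurable version. The isometry gives

$$R^{-2}\,\mathbb E\|w_R\|_2^2+\mu(\mathcal E>R^2)=S(R). \tag{10}$$

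The sets $\{\mathcal E\le R^2\}$ and $\{|z|\le1\}$ differ by a set of finite $\mu$-measure on which $z$ is bounded. Hence (1) implies

$$Z_1=y_R+Kw_R+\int_{\{\mathcal E>R^2\}}z\,N(dt,dz) \tag{11}$$

for a deterministic $y_R\in H$. Take $u=-w_R$ and $y=y_R$, and apply (10) and Markov's inequality. □

**Remark 1** The exponent in (8) is sharp: take $K=0$ and let $Z$ be a Poisson process of large rate. The theorem also covers the penalized cost of [1]. Append a noise-free time interval on which a second input acts directly on $H$. Then (8) bounds $\mathbb P(\|u\|_2^2+F|Y^u-y|^2\le R^2)$, with $\mathcal E_t$ replaced by the form in (3) for that value of $F$.

**Theorem 2** *In the setting of Section II, the following hold.*

*(a) Some admissible control makes $Y^u$ have an atom if and only if $S(1)<\infty$.*

*(b) A finite-energy bridge to some target exists if and only if*

$$S(1)<\infty\qquad\text{and}\qquad\mathcal E_t(z)<\infty\quad\mu\text{-a.e.} \tag{12}$$

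*(c) Under (12), each target $y=y_1+Kv$ with $v\in L^2(0,1;U)$ is reached a.s. by*

$$u^*=v-w_1-\int_{\{\mathcal E>1\}}v_t(z)\,N(dt,dz). \tag{13}$$

*No other target can be reached with positive probability. Moreover, $\mathbb P(\|u^*\|_2>R)\le4S(R)$ for all large $R$.*

**Proof**

If $S(1)=\infty$, then (8) with $R\to\infty$ excludes atoms. If $S(1)<\infty$, then (11) shows that $-w_1$ reaches $y_1$ with probability at least $\exp(-\mu(\mathcal E>1))>0$. This proves (a).

For a finite-energy bridge, the left side of (9) with $p=2$ tends to 1 as $R\to\infty$. Since $\Lambda_2(R)\ge\mu(\mathcal E=\infty)$, condition (12) is necessary. Conversely, under (12), the last term of (13) is a finite sum, and (11) gives $Y^{u^*}=y_1+Kv$. In particular, $Z_1\in y_1+\operatorname{Ran}K$ a.s. The same then holds for every $Y^u$, which excludes all other targets.

Finally, on the event that no jump has $\mathcal E>R^2$, where $R>1$, we have

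$$u^*=-w_R+v-\int_{\{1<\mathcal E\le R^2\}}v_t(z)\,d\mu.$$

The deterministic terms have norm $o(R)$ by dominated convergence. Once this norm is below $R/2$, (10) gives the tail bound. □

### C. Ornstein–Uhlenbeck Bridge

Consider (2) in $\mathbb R^d$, where $L$ is an $(\mathcal F_t)$-Lévy process with Gaussian covariance $\Sigma$ and Lévy measure $\nu$. Set

$$V_0=\{0\},\qquad V_k=\operatorname{Ran}[B,AB,\dots,A^{k-1}B],\qquad\delta_k(z)=\operatorname{dist}(z,V_k),$$

$$I(k,\theta)=\int_{|z|\le1}\delta_k(z)^{1/\theta}\,\nu(dz),\qquad|z|_\tau=\sum_{k=0}^{d-1}\tau^{-k}\delta_k(z).$$

We assume controllability, that is, $V_d=\mathbb R^d$. The next lemma is proved in the appendix.

**Lemma 3** *There is $C=C(A,B)$ with the following properties, for $0<\tau\le1$ and $z\in\mathbb R^d$.*

- *$|\tau Az|_\tau\le C|z|_\tau$.*
- *Every $v$ steering $\dot x=Ax+Bv$ from $z$ to 0 in time $\tau$ satisfies $|z|_\tau\le C\int_0^\tau|v|\,ds$.*
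- *Some such $v$, linear in $z$, satisfies $|v|\le C|z|_\tau/\tau$.*

Writing $\asymp$ for two-sided bounds up to constants, we deduce

$$c_p(1-\tau,e^{A\tau}z)\asymp\sum_{k=0}^{d-1}\tau^{-(k+1-1/p)}\,\delta_k(z). \tag{14}$$

We now allow all progressively measurable controls that are a.s. square integrable on each $[0,t]$, $t<1$. As in [1], the solution is a *bridge to* $\hat x$ if $X_t\to\hat x$ a.s. as $t\to1-$.

**Theorem 3** *Let $(A,B)$ be controllable, and let $x_0,\hat x\in\mathbb R^d$.*

*(i) A bridge to $\hat x$ exists if and only if*
$$\operatorname{Ran}\Sigma\subset\operatorname{Ran}B,\qquad I(k,k)<\infty\quad(1\le k<d).$$

*(ii) A bridge with $\|u\|_2<\infty$ a.s. exists if and only if*
$$\Sigma=0,\qquad\int_{|z|\le1}|z|^2\ln\frac1{|z|}\,\nu(dz)<\infty,\qquad I(k,k+\tfrac12)<\infty\quad(1\le k<d).$$

*(iii) A bridge with $\|u\|_\infty<\infty$ a.s. exists if and only if*
$$\Sigma=0,\qquad I(k,k+1)<\infty\quad(0\le k<d).$$

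*If one of these criteria fails, then under every control the event $X_t\to\hat x$, together with the corresponding restriction on $u$, has probability zero.*

**Proof**

A control whose norm is finite only on an event can be made admissible. We stop it when its energy reaches $R^2$, or replace it by $u1_{\{|u|\le R\}}$, and let $R\to\infty$ afterward. We also use that $L$ has a.s. no jump at time 1.

*Step 1: assertion (ii).* By (14), $\mathcal E_t$ is finite for $t<1$, and the Gaussian term in (4) is infinite unless $\Sigma=0$. For $0<a\le1$,

$$\int_0^1\min\{1,a^2\tau^{-2k-1}\}\,d\tau\asymp\begin{cases}a^2\,(1+\ln(1/a)),&k=0,\\ a^{2/(2k+1)},&k\ge1.\end{cases}$$

Since $\operatorname{Ran}K=\mathbb R^d$, Theorem 2 gives (ii), including the zero-probability statement.

*Step 2: necessity in (iii).* Step 1 forces $\Sigma=0$. If $I(k,k+1)=\infty$, then (14) gives $\Lambda_\infty(R)=\infty$ for every $R$, and (9) applies.

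*Step 3: necessity in (i).* Let $\pi$ be the orthogonal projection onto $V_1^\perp$. We may assume $\pi\ne0$. With $w=X-\pi X\in V_1$,

$$d(\pi X)=\big(\pi A(\pi X)+\pi Aw\big)\,dt+d(\pi L).$$

This is a controllable system with input $w$, and its $k$th Kalman space is $\pi V_{k+1}$. On the event $X_t\to\hat x$, the input $w$ is bounded and the state tends to $\pi\hat x$. Since $\operatorname{dist}(\pi z,\pi V_{k+1})=\delta_{k+1}(z)$, Step 2 applied to this system gives the criterion in (i).

*Step 4: sufficiency in (i) and (iii).* A driftless subordinator is a.s. $o(\tau)$ as its time $\tau$ tends to 0 [15, Ch. III]. Apply this to the time-reversed sum of the numbers $\delta_k(\Delta L_s)^{1/\theta}$. If $\theta\ge1$ and $I(k,\theta)<\infty$, we obtain

$$\sum_{1-\tau<s\le1}\delta_k(\Delta L_s)\le\Big(\sum_{1-\tau<s\le1}\delta_k(\Delta L_s)^{1/\theta}\Big)^\theta=o(\tau^\theta)\quad\text{a.s.} \tag{15}$$

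Write $L_t=bt+J_t$. The hypotheses allow us to choose $b$ so that $\pi J$ is the sum of its jumps in case (i), and $J$ is the sum of its jumps in case (iii). A bounded deterministic control steers $\dot x=Ax+Bv+b$ from $x_0$ to $\hat x$. It remains to cancel $J$.

Let $\tau_m=2^{-m}$, $r_m=1-\tau_m$, and

$$\rho_m=\sup_{r_m\le s\le r_{m+1}}|J_s-J_{r_m}|_{\tau_m}.$$

For $t\in[r_m,r_{m+1}]$, put $\eta_m(t)=\int_{r_m}^te^{A(t-s)}dJ_s$. Integration by parts and the first part of Lemma 3 give $|\eta_m(t)|_{\tau_m}\le C\rho_m$. Use Lemma 3 to steer $\eta_m(r_{m+1})$ to zero during $[r_{m+1},r_{m+2}]$. The resulting control is adapted. On $[r_m,r_{m+1}]$ with $m\ge1$, it satisfies

$$|X_t-x_t|\le C(\rho_{m-1}+\rho_m),\qquad|u_t-v_t|\le C\rho_{m-1}/\tau_m. \tag{16}$$

In case (i), the $k=0$ term of $\rho_m$ tends to zero because $J$ has a left limit at 1, and the other terms do so by (15). In case (iii), (15) gives $\rho_m=o(\tau_m)$. Now (16) completes the proof. □

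**Remark 2** Suppose $\nu\ne0$, and let $\kappa$ be the largest $k$ with $\nu(\mathbb R^d\setminus V_k)>0$. By (9) and (14), every bridge satisfies

$$\mathbb P(\|u\|_p>R)\ge c\,R^{-1/(\kappa+1-1/p)}\qquad\text{for large }R.$$

Thus the expected energy is always infinite, and no deterministic saturation level suffices. Suppose in addition that (ii) holds, $\nu$ has a second moment, and $\kappa\ge1$. Then $S(R)=O(R^{-2/(2\kappa+1)})$, so the energy of (13) has the smallest possible tail order.

### D. Self-exciting Bridge

We now replace $L$ in (2) by the state-dependent noise

$$J_t=\int_0^t\!\!\int_{\mathbb R^d}\int_0^{\lambda(X_{s-})}z\,M(ds,dz,dw), \tag{17}$$

where $M$ is an $(\mathcal F_t)$-Poisson random measure with intensity $ds\,\nu(dz)\,dw$. The SE model of [1] is the scalar case in which $\lambda$ is the positive part of an affine function. The control now influences the noise, so Theorem 2 does not apply directly.

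**Theorem 4** *Let $(A,B)$ be controllable, let $\int|z|\,\nu(dz)<\infty$, and let $\lambda\ge0$ be Lipschitz with $\lambda(\hat x)>0$. Let $p\in\{2,\infty\}$ and $\theta_k=k+1-1/p$. If some control achieves $X_t\to\hat x$ and $\|u\|_p<\infty$ with positive probability, then*

$$I(k,\theta_k)<\infty\qquad(1\le k<d). \tag{18}$$

*Conversely, if (18) holds and $\lambda$ is bounded, then some control achieves this a.s.*

**Proof**

*Step 1: sufficiency.* Use the dyadic control of Theorem 3 with $b=0$. On each $[r_m,r_{m+1}]$ it is $\mathcal F_{r_m}$-measurable. The jump coefficient is Lipschitz in $L^1(\nu(dz)dw)$, so the equation has a unique strong solution there.

The jumps of $J$ are among the atoms of $M$ with $w\le\sup\lambda$. For $p=\infty$, (15) again gives $\rho_m=o(\tau_m)$. For $p=2$, the first moment and (18) give

$$\int_0^1\!\!\int\min\{1,\tau^{-\theta_k}\delta_k(z)\}\,\nu(dz)\,d\tau<\infty\qquad(0\le k<d).$$

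The corresponding Poisson sums converge a.s., so $\sum_m\rho_m\tau_m^{-1/2}<\infty$. In both cases, (16) gives the claim.

*Step 2: setup for necessity.* We work on the event of success and write $\tau=1-t$. Implied constants may be random. On this event $\lambda(X)$ is bounded, so $J_1:=J_{1-}$ exists and (15) applies to $J$. The process $D_t=X_t-e^{-A\tau}\hat x$ satisfies

$$D_t+J_1-J_t=-\int_t^1(AD_s+Bu_s)\,ds. \tag{19}$$

Hence $|D_t|=O(\tau^{\theta_0})$. In particular,

$$|\lambda(X_{t-})-\lambda(\hat x)|\le\tau^{1/4}\qquad\text{for }t\text{ near }1. \tag{20}$$

We argue by induction on $k\ge1$, assuming $\delta_{k-1}(D_t)=O(\tau^{\theta_{k-1}})$. Let $\pi_k$ be the orthogonal projection onto $V_k^\perp$. Since $\pi_kB=0$ and $AV_{k-1}\subset V_k$, (19) gives

$$|\pi_k(D_t+J_1-J_t)|=O(\tau^{\theta_k}). \tag{21}$$

It suffices to prove $I(k,\theta_k)<\infty$, because (15) and (21) then yield $\delta_k(D_t)=O(\tau^{\theta_k})$.

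*Step 3: freezing the intensity.* Suppose $I(k,\theta_k)=\infty$. Since $I(k,1)<\infty$ and $I(k,\cdot)$ is nondecreasing, there are $1\le\theta'<\theta\le\theta_k$ with

$$I(k,\theta')<\infty=I(k,\theta),\qquad\theta<\tfrac54\theta'.$$

Let $L$ be the Lévy process defined by (17) with the constant intensity $\lambda(\hat x)$. By (20), near time 1 the jumps of $J$ and $L$ differ only through atoms with $|w-\lambda(\hat x)|\le\tau^{1/4}$ and $|z|\le1$. The sum of $\tau^{-\theta}\delta_k(z)$ over all such atoms is a.s. finite, because

$$\int_0^1\!\!\int_{|z|\le1}\tau^{1/4}\min\{1,\tau^{-\theta}\delta_k(z)\}\,\nu(dz)\,d\tau\le I(k,\theta')\int_0^1\tau^{1/4-\theta/\theta'}d\tau<\infty.$$

Together with (21), this shows that the adapted process $\Pi_t=\pi_k(L_t-D_t)$ satisfies $|\pi_kL_1-\Pi_t|=O(\tau^\theta)$.

*Step 4: contradiction.* Apply Theorem 1 to the auxiliary system

$$U=H=V_k^\perp,\qquad Z=\pi_kL,\qquad Kv=\int_0^1(1-t)^{\theta-1}v_t\,dt.$$

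With the convention $\Pi_{r_{-1}}=0$, define

$$v_t=-(1-t)^{1-\theta}\,\frac{\Pi_{r_m}-\Pi_{r_{m-1}}}{r_{m+1}-r_m}\qquad\text{for }r_m\le t<r_{m+1}.$$

This control is adapted. On the event of success it is bounded, and $Z_1+Kv=0$. However, $c_\infty(t,z)=\theta|z|(1-t)^{-\theta}$, so $I(k,\theta)=\infty$ implies $\Lambda_\infty(R)=\infty$ for all $R$. By (9), applied to truncations of $v$, the event of success has probability zero. This is a contradiction. □

## IV. Applications

### A. Streamflow and Reservoir Models

For the scalar OU process of [1], Theorem 3 gives a bridge for every Lévy noise. Its energy can be made finite exactly when $\Sigma=0$ and $\int_{|z|\le1}z^2\ln(1/|z|)\,\nu(dz)<\infty$. Its control can be made pathwise bounded exactly when $L$ has bounded variation. Prescribing $\int_0^1X_t\,dt$ as well changes none of these criteria, since the noise of the augmented system lies in $V_1$.

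The situation changes when the noise enters the storage $X^{(2)}$ and the control adjusts the net flow $X^{(1)}$:

$$dX_t^{(1)}=u_t\,dt,\qquad dX_t^{(2)}=X_t^{(1)}dt+dL_t. \tag{22}$$

Let $L$ be a stable or tempered-stable process of index $\alpha$. A bridge exists if and only if $\alpha<1$. A finite-energy bridge exists if and only if $\alpha<2/3$, and one with pathwise bounded control if and only if $\alpha<1/2$. The Lévy measure calibrated in [1] has $\alpha=0.87$. With that noise, (22) has a bridge, but every bridge has a.s. infinite energy.

The LQ construction can fail for (22) even when a finite-energy bridge exists. Take $\hat x=0$, and let $L$ be a square-integrable compound Poisson process with $M_1=\mathbb EL_1\ne0$. As the terminal penalty tends to infinity, the LQ feedback tends to the minimum-energy feedback of the mean dynamics,

$$u=-\frac{4X^{(1)}}\tau-\frac{6X^{(2)}}{\tau^2}-\frac{6M_1}\tau,\qquad\tau=1-t.$$

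After the last jump, the closed loop is a linear differential equation with general solution $X^{(2)}=-3M_1\tau+C_1\tau^2+C_2\tau^3$. Hence $X_t^{(1)}\to3M_1\ne0$ a.s.

### B. Long Memory

Let $L$ be a scalar Lévy process, and let

$$Y^u=\int_0^1k(1-t)u_t\,dt+\int_0^1g(1-t)\,dL_t.$$

Assume $|k(\tau)|\asymp\tau^a$ and $|g(\tau)|\asymp\tau^b$ on $(0,1]$, with $a,b>-1/2$. A jump $z$ at time $1-\tau$ costs

$$\frac{g(\tau)^2z^2}{\int_0^\tau k(s)^2ds}\asymp z^2\tau^{-1-2(a-b)}.$$

Theorem 2 gives three cases.

- If $a<b$, a finite-energy bridge exists for every $L$.
- If $a=b$, the criterion is that of the scalar OU process.
- If $a>b$, the criterion is $\Sigma=0$ and $\int_{|z|\le1}|z|^{2/(1+2(a-b))}\nu(dz)<\infty$.

### C. Heat Equation

Let $\mathcal D$ be a bounded connected smooth domain, and let $O\subset\mathcal D$ be open and nonempty. With Dirichlet boundary conditions, consider

$$dX_t=(\Delta X_t+1_Ou_t)\,dt+\varphi\,dL_t,\qquad X_0=x_0\in L^2(\mathcal D).$$

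Here $L$ is a scalar Lévy process, and $\varphi\in L^2(\mathcal D)$ is not a.e. zero outside $\bar O$.

**Proposition 2** *A finite-energy bridge to some deterministic profile exists if and only if*

$$\Sigma=0\qquad\text{and}\qquad\int_{|z|\le1/2}\frac{\nu(dz)}{\ln(1/|z|)}<\infty.$$

*Otherwise, $X_1$ has no atom under any admissible control.*

**Proof**

Any state $\varphi$ can be steered to zero in time $\tau\le1$ by a control of norm at most $Ce^{C/\tau}\|\varphi\|$ [16].

For a lower bound, choose $\delta>0$ such that $h=\varphi1_{\{\operatorname{dist}(\cdot,O)\ge\delta\}}\ne0$. The Davies–Gaffney estimate [17] gives $\|1_Oe^{s\Delta}h\|\le e^{-\delta^2/(4s)}\|h\|$. Hence every $v$ that steers $\varphi$ to zero in time $\tau$ satisfies

$$|\langle e^{\tau\Delta}\varphi,h\rangle|\le\|v\|_2\,e^{-\delta^2/(4\tau)}\|h\|.$$

The left side tends to $\|h\|^2>0$ as $\tau\to0$.

For small $\tau$, the cost of a jump $z$ therefore lies between $cz^2e^{c/\tau}$ and $Cz^2e^{C/\tau}$. The Gaussian term in (4) is infinite unless $\Sigma=0$. For every $c>0$,

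$$\int_0^1\min\{1,z^2e^{c/\tau}\}\,d\tau\asymp\frac1{\ln(1/|z|)}\qquad\text{as }z\to0.$$

Theorem 2 completes the proof. □

Thus compound Poisson noise can be cancelled exactly, whereas gamma noise cannot.

## V. Conclusion

For linear systems with noise of the form (1), the existence of a finite-energy bridge is decided by the deterministic test (12), and the bridge is given by (13). No nonlinear feedback can improve on this test, because of inequality (8). In finite dimensions, the thresholds depend on how many integrations separate the noise from the control.

Two problems remain open. For pathwise bounded controls in the general setting of Section II, (9) gives only a necessary condition. For SE processes, we have not treated unrestricted controls, nor sufficiency for unbounded intensities, where a large correction may itself trigger further jumps.

## References

[1] H. Yoshioka and K. Yamazaki, "A jump Ornstein–Uhlenbeck bridge based on energy-optimal control and its self-exciting extension," arXiv:2302.10345, 2023.

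[2] Y. Chen and T. Georgiou, "Stochastic bridges of linear systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] P. Bank, H. M. Soner, and M. Voß, "Hedging with temporary price impact," *Math. Financ. Econ.*, vol. 11, 2017.

[4] S. Biagini and G. Žitković, "Representation of random variables as Lebesgue integrals," arXiv:2209.08629, 2022.

[5] E. Hausenblas and P. A. Razafimandimby, "Controllability and qualitative properties of the solutions to SPDEs driven by boundary Lévy noise," arXiv:1207.2603, 2012.

[6] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, vol. 6, 1961.

[7] D. J. Kleitman, "On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors," *Adv. Math.*, vol. 5, 1970.

[8] M. Kanter, "Probability inequalities for convex sets and multidimensional concentration functions," *J. Multivariate Anal.*, vol. 6, 1976.

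[9] T. Juškevičius, "The sharp form of the Kolmogorov–Rogozin inequality and a conjecture of Leader–Radcliffe," arXiv:2201.09861, 2022.

[10] A. S. Bandeira, A. Ferber, and M. Kwan, "Resilience for the Littlewood–Offord problem," arXiv:1609.08136, 2016.

[11] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, "Localization for controlled random walks and martingales," arXiv:1309.4512, 2013.

[12] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[13] T. I. Seidman, "How violent are fast controls?," *Math. Control Signals Systems*, vol. 1, 1988; Part II, with J. Yong, vol. 9, 1996.

[14] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

[15] J. Bertoin, *Lévy Processes*. Cambridge University Press, 1996.

[16] E. Fernández-Cara and E. Zuazua, "The cost of approximate controllability for heat equations: the linear case," *Adv. Differential Equations*, vol. 5, 2000.

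[17] E. B. Davies, "Heat kernel bounds, conservation of probability and the Feller property," *J. Anal. Math.*, vol. 58, 1992.

## Appendix

**Proof of Lemma 3**

Since $AV_{k-1}\subset V_k$, we have $\delta_k(Az)\le\|A\|\,\delta_{k-1}(z)$ for $k\ge1$. Hence $|\tau Az|_\tau\le2\|A\|\,|z|_\tau$, which is the first assertion. It follows that $|e^{sA}z|_\tau\le e^{2\|A\|}|z|_\tau$ for $|s|\le\tau$.

A control $v$ steers $z$ to zero exactly when $z=-\int_0^\tau e^{-As}Bv_s\,ds$. Since $|Bv_s|_\tau=|Bv_s|$, the second assertion follows.

For the third, decompose $z$ orthogonally along the spaces $V_{k+1}\cap V_k^\perp$. The $k$th component has norm at most $\delta_k(z)$ and lies in $\sum_{j\le k}\operatorname{Ran}A^jB$. Therefore

$$z=\sum_{j<d}A^jBw_j,\qquad|w_j|\le C\delta_j(z),$$

with $w_j$ linear in $z$. Choose polynomials $\phi_j$ such that

$$\int_0^1\frac{(-r)^i}{i!}\,\phi_j(r)\,dr=1_{\{i=j\}}\qquad(0\le i,j<d),$$

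and set $v_s=-\sum_j\tau^{-j-1}\phi_j(s/\tau)w_j$. Then $|v|\le C|z|_\tau/\tau$. Taylor expansion gives

$$-\int_0^\tau e^{-As}Bv_s\,ds=z+E_\tau z,\qquad|E_\tau z|\le C\tau^d|z|_\tau,$$

where $E_\tau$ is linear. Hence $|E_\tau z|_\tau\le C\tau|z|_\tau\le\frac12|z|_\tau$ for $\tau\le\tau_0$, with $\tau_0=\tau_0(A,B)>0$. For such $\tau$, apply the construction to $(\mathrm{Id}+E_\tau)^{-1}z$, whose $|\cdot|_\tau$-norm is at most $2|z|_\tau$. For $\tau>\tau_0$, use the control for $\tau_0$ followed by zero. □
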